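\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{mechanism}{Mechanism}
\newcommand{\eps}{\varepsilon}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{Asymptotically Tight Approximation Ratios for Locating\\ Identical Facilities with Insufficient Capacity on an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to place $m\ge2$ facilities of equal capacity $k\ge2$ in $[0,1]$ for $n>mk$ agents, who then compete for access in a First-Come-First-Served game. For $n\ge 2km$, Auricchio, Clough, and Zhang gave an absolutely truthful and Equilibrium Stable (ES) percentile mechanism with approximation ratio $\frac{2mk}{(2m-1)k+1}<1+\frac1{2m-1}$. Their optimality result concerns percentile mechanisms only.

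We prove that, for fixed $m$ and $k$, the best ratio of \emph{any} deterministic absolutely truthful mechanism converges to exactly this value as $n\to\infty$. The lower bound needs neither anonymity nor the ES property. We then beat the value by randomizing. A lottery over ES percentile mechanisms has ratio at most $1+\frac1{4m-1}$ whenever $n\ge(2k-1)m$. For fixed $m$ and $k$ its ratio is $1+\frac{\floor{k^2/4}}{kn}+O(n^{-2})$, which is optimal up to the $O(n^{-2})$ term among lotteries over absolutely truthful mechanisms. Finally, if ES is replaced by a guarantee for the worst pure Nash Equilibrium, a deterministic percentile mechanism achieves $1+O(\frac{\log m}{m})$ for every $n>mk$.
\end{abstract}

\noindent\textbf{Keywords:} Facility Location, Mechanism Design, Capacity Constraints, Lower Bounds

\section{Introduction}

In the $m$-Capacitated Facility Location Problem ($m$-CFLP), a planner chooses the positions of $m$ facilities, each of which can serve a limited number of agents. Clinics and emergency shelters are natural examples, and in both cases demand may exceed the total capacity. If the agents' positions are private, the planner must rely on their reports and needs a rule that gives no reward for lying. The cost of this requirement is measured by the \emph{approximation ratio}, which compares the optimal Social Welfare with that of the rule on the least favourable instance.

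Aziz, Chan, Lee, and Parkes \cite{ACLP} modelled scarcity by letting the agents compete for a single facility in a First-Come-First-Served (FCFS) game. Auricchio, Clough, and Zhang \cite{ACZ} extended the model to several facilities. Since the game may then have several Nash Equilibria (NE), they introduced two requirements. A mechanism is \emph{absolutely truthful} if lying does not help an agent, whatever facilities the others select. It is \emph{Equilibrium Stable} (ES) if, in addition, all pure NE have the same Social Welfare. For $m$ facilities of capacity $k$ and $n\ge2km$ agents, their main result \cite[Theorems 9 and 10]{ACZ} identifies the best ES percentile mechanism, whose ratio is
\[
\mathcal R_{m,k}:=\frac{mk}{mk-\frac{k-1}2}=\frac{2mk}{(2m-1)k+1}<1+\frac1{2m-1}.
\]

This result raises three questions. Can a deterministic mechanism outside the percentile class do better? Does randomization help? Can the ratio tend to $1$ with $m$ when there are fewer agents?

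\subsection*{Our Contribution}

Throughout the paper, agents and facilities lie in $[0,1]$ and, except in Example \ref{ex:one}, there are $m\ge2$ facilities of the same capacity $k\ge2$.

First, we extend the optimality of $\mathcal R_{m,k}$, for large populations, from percentile mechanisms to all deterministic absolutely truthful mechanisms. For fixed $m$ and $k$, every such mechanism has ratio at least $\mathcal R_{m,k}-O(n^{-1/2})$ (Theorem \ref{thm:det}). The mechanism need not be anonymous, continuous, unanimous, or ES. It may depend on the tie-breaking order of the game, and it may be evaluated at its best equilibrium.

Second, we show that shifting the percentiles at random gives a ratio strictly below $\mathcal R_{m,k}$ for every $n\ge2km$ (Theorem \ref{thm:rand}). Each realization of this lottery is absolutely truthful and ES. For fixed $m$ and $k$, its ratio is
\[
1+\frac{\floor{k^2/4}}{kn}+O(n^{-2}),
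\]
and no lottery over absolutely truthful mechanisms has a smaller coefficient of $1/n$ (Theorem \ref{thm:randlb}). For two facilities, the guarantee $\frac43$ of \cite{ACZ} thus becomes $\frac87$ at $n=4k$ and tends to $1$ as $n$ grows.

Third, we consider $n<(2k-1)m$. The mechanisms proposed in \cite{ACZ} for this range use at most two locations, and their ratios stay away from $1$ as $m$ grows. We give a deterministic percentile mechanism whose ratio is $1+O(\frac{\log m}m)$ in every pure NE, for all $n>mk$ (Theorem \ref{thm:all}). We do not claim that this mechanism is ES.

\subsection*{Related Work}

Approximate mechanism design for facility location began with Procaccia and Tennenholtz \cite{PT}, and percentile mechanisms are due to Sui, Boutilier, and Sandholm \cite{SBS}. Golomb and Tzamos \cite{GT} studied additive errors for uncapacitated facilities in $[0,1]$. A different version of the $m$-CFLP, in which capacity is sufficient and the planner assigns the agents, is studied in \cite{ACLLW,Walsh,AWZ}.

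For insufficient capacity, the closest works are \cite{ACLP,ACZ}. Auricchio and Zhang \cite{AZ} later optimized percentile mechanisms for one or two facilities when the agents are drawn from a known distribution. Our guarantees hold on every instance.

For one facility, Aziz et al.\ \cite{ACLP} proved that the incentive compatible mechanisms are the generalized medians, and that the optimal ratio is $\frac{2k}{k+1}$ when $k\le\ceil{\frac{n-1}2}$. Their incentive constraint allows the reports of the other agents to differ from their true positions, whereas absolute truthfulness does not. Examples \ref{ex:one} and \ref{ex:two} show that their characterization does not carry over. We do borrow their idea of using nearby agents to keep a pivotal agent from being served. We also examine gaps in the set of positions that a group of agents can induce, a standard technique in the study of strategyproof location \cite{BJ,LSWZ,FT}. The logarithm in Theorem \ref{thm:all} comes from a packing argument of the kind used for greedy matchings on the line; see \cite{FMR}.

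\section{Setting Statement}

An \emph{instance} is a vector $\vec x\in[0,1]^n$ of agents' positions, with sorted entries $x_{(1)}\le\dots\le x_{(n)}$. A \emph{placement} is a vector $\vec y\in[0,1]^m$. We write $K=mk$ for the total capacity and assume $n>K$. Inequalities between vectors are entrywise.

\subsection{The First-Come-First-Served Game}

Ties are broken by a fixed order, and we number the agents so that the larger index wins. Thus agent $i'$ \emph{beats} agent $i$ at a point $p$ if $|x_{i'}-p|<|x_i-p|$, or if the two distances are equal and $i'>i$.

Given $\vec y$, each agent $i$ selects a facility $\sigma_i\in[m]$. An agent that selects $j$ is \emph{accommodated} if fewer than $k$ of the agents selecting $j$ beat it at $y_j$. Its utility $u_i(\vec x,\vec y;\vec\sigma)$ is $1-|x_i-y_j|$ if it is accommodated and $0$ otherwise. The Social Welfare (SW) is the sum of the utilities. A pure NE always exists \cite[Theorem 1]{ACZ}, and we consider only pure NE. We denote by $SW_{opt}(\vec x)$ the supremum of the SW over all placements and their NE. Clearly $SW_{opt}(\vec x)\le K$, with equality if $K$ agents share a position.

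Let $D_{\vec x}(p)$ be the sum of the distances from $p$ to its $k$ nearest agents, and let $d_{\vec x}(p)$ be the distance from $p$ to its second nearest agent. Under any strategies,
\begin{equation}\label{eq:sw}
SW\le K-\sum_{j=1}^mD_{\vec x}(y_j)\le K-(k-1)\sum_{j=1}^md_{\vec x}(y_j).
\end{equation}
We call $d_{\vec x}(y_j)$ the \emph{radius} of facility $j$. We will repeatedly use that
\begin{equation}\label{eq:radius}
d_{\vec x}(p)\ge\min\{p-c,\,c'-p\}\quad\text{if $p\in[c,c']$ and at most one agent lies in $(c,c')$.}
\end{equation}

\subsection{Mechanisms and Their Approximation Ratio}

A deterministic mechanism is a map $M:[0,1]^n\to[0,1]^m$.

\begin{definition}[\cite{ACZ}]\label{def:at}
The mechanism $M$ is \emph{absolutely truthful} if, for all $\vec x$, $i$, $x_i'\in[0,1]$, and $\vec\sigma_{-i}\in[m]^{n-1}$,
\[
\max_{\sigma_i}u_i\big(\vec x,M(\vec x);\sigma_i,\vec\sigma_{-i}\big)\ge\max_{\sigma_i}u_i\big(\vec x,M(x_i',\vec x_{-i});\sigma_i,\vec\sigma_{-i}\big).
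\]
It is \emph{ES} if, in addition, for every $\vec x$ all NE induced by $M(\vec x)$ have the same SW.
\end{definition}

Let $SW_M(\vec x)$ be the smallest SW of an NE induced by $M(\vec x)$, and set
\[
ar(M)=\sup_{\vec x}\frac{SW_{opt}(\vec x)}{SW_M(\vec x)}.
\]
For ES mechanisms this is the ratio of \cite{ACZ}. A \emph{lottery} draws a deterministic mechanism independently of the reports, and its ratio is defined with $\mathbb E[SW_M(\vec x)]$ in the denominator. Our lower bounds rest on \eqref{eq:sw}, so they hold for any choice of equilibrium.

The \emph{percentile mechanism} with ranks $i_1\le\dots\le i_m$ sets $y_j=x_{(i_j)}$. It is absolutely truthful for every choice of ranks \cite[Theorem 2]{ACZ}. The next two examples show that absolutely truthful mechanisms can look quite different.

\begin{example}\label{ex:one}
Let $m=1$. Partition $[0,1]$ into $2L+1$ cells: the points $0,\frac1L,\dots,1$ and the open intervals between them. For $n>(2L+1)k$, place the facility at the centre of the leftmost cell that contains more than $k$ reports.

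Suppose that agent $i$ lies and is accommodated at the centre of a cell $C$. At least $k$ other agents lie in $C$, so $x_i\in C$. Then $C$ is also chosen when $i$ tells the truth. Hence the mechanism is absolutely truthful. Its ratio is at most $1+\frac1{2L-1}$, which can be made to tend to $1$ as $n\to\infty$. In particular, Theorem \ref{thm:det} below is false for $m=1$.
\end{example}

\begin{example}\label{ex:two}
Let $m=2$ and let $f:[0,1]\to[0,1]$ be nondecreasing with $f(z)\le z$. Set $y_1=x_{(1)}$ and $y_2=f(x_{(1)})$. An agent that is alone at the leftmost position obtains utility $1$ by telling the truth. Any other agent has both facilities weakly to its left and can only move them further left. Whoever beats it before such a change still beats it afterwards. The mechanism is therefore absolutely truthful, although $y_2$ may be discontinuous and may lie outside the range of the reports.
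\end{example}

\section{A Lower Bound for All Deterministic Absolutely Truthful Mechanisms}

\begin{theorem}\label{thm:det}
Let $m,k\ge2$ and $q\ge9$ be integers and let $n\ge25m^5k^2q^2$. For every absolutely truthful $M:[0,1]^n\to[0,1]^m$ there is an instance $\vec x$ such that $SW_{opt}(\vec x)=mk$ and the placement $M(\vec x)$ gives
\[
SW\le mk-(k-1)\Big(\frac12-\frac4q\Big)
\]
under all strategies. Consequently, for fixed $m$ and $k$, the best ratio of a deterministic absolutely truthful mechanism is $\mathcal R_{m,k}-O(n^{-1/2})$, whether or not ES is required.
\end{theorem}

The second statement follows from the first by taking $q$ as large as possible and using the mechanism of \cite{ACZ}, whose guarantee we also derive in Remark \ref{rem:upper}. The proof of the first statement occupies the rest of this section. By \eqref{eq:sw}, we need an instance on which the radii add up to almost $\frac12$. Ideally, a facility would follow an isolated agent to the middle of an empty interval. We show that a mechanism can avoid this only by leaving a facility behind, and that this cannot happen $m$ times.

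\subsection{Consequences of Absolute Truthfulness}

Fix an absolutely truthful $M$. To \emph{move} an agent means to pass to the instance in which only its position is changed. Sets of agents are always moved one agent at a time.

In an instance $\vec x$, facility $j$ is \emph{closed} to agent $i$ if at least $K$ agents beat $i$ at $M_j(\vec x)$. Agent $i$ is \emph{excluded} if all facilities are closed to it. A \emph{witness} against $i$ at $j$ is an agent strictly closer to $M_j(\vec x)$ than $i$ is.

\begin{lemma}\label{lem:basic}
Let $m\ge2$, $\vec y=M(\vec x)$, $\vec y\,'=M(x_i',\vec x_{-i})$, and $j\in[m]$.
\begin{enumerate}[label=(\alph*)]
\item We have $|x_i-y_l|\le|x_i-y_j'|$ for some facility $l$ that either equals $j$ or is not closed to $i$ in $\vec x$.
\item If $i$ is excluded in $\vec x$ and there is a witness against $i$ at $j$, then $y_j$ lies weakly between $x_i$ and $y_j'$.
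\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each closed facility $l\ne j$, let $k$ agents that beat $i$ at $y_l$ select $l$. These sets can be chosen disjoint because $K=mk$. Let all remaining agents other than $i$ select a facility different from $j$, which is possible since $m\ge2$. By reporting $x_i'$ and selecting $j$, agent $i$ obtains $1-|x_i-y_j'|$. By telling the truth it obtains at most the largest value of $1-|x_i-y_l|$ over the facilities $l$ described in the statement. Definition \ref{def:at} gives the claim.

(b) By (a), $|x_i-y_j'|\ge|x_i-y_j|>0$. Suppose that $y_j$ and $y_j'$ lie on opposite sides of $x_i$. Let exactly $k$ agents other than $i$ select $j$: the witness and $k-1$ further agents that beat $i$ at $y_j$. Fill every other facility as in (a). The truthful utility of $i$ is then $0$. The witness lies strictly on the same side of $x_i$ as $y_j$, so it does not beat $i$ at $y_j'$. Hence, after reporting $x_i'$, agent $i$ can be accommodated by $j$. Its utility is positive because $|x_i-y_j'|<|y_j-y_j'|\le1$, a contradiction.
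\end{proof}

We record three facts for later use. The first and third follow from Lemma \ref{lem:basic}(a), and the second from the definitions.
\begin{enumerate}[label=(F\arabic*)]
\item When an agent moves to $z$, the distance from $z$ to the nearest facility does not increase. Indeed, the agent could report its former position.
\item An agent that shares its position with $K$ agents of larger index is excluded.
\item When an excluded agent leaves $1$, no facility moves right. When an excluded agent leaves $0$, no facility moves left.
\end{enumerate}

Let $\vec e^{\,t}$ be the instance with agents $1,\dots,t$ at $0$ and all others at $1$, and let $\vec y^{\,t}=M(\vec e^{\,t})$.

\begin{lemma}\label{lem:mono}
Let $t\le u\le n-K$, and suppose that all agents of index greater than $u$ are at $1$ in $\vec x$.
\begin{enumerate}[label=(\alph*)]
\item If agents $1,\dots,t$ are at $0$, then $M(\vec x)\le\vec y^{\,t}$. In particular, $\vec y^{\,0}\ge\vec y^{\,1}\ge\dots\ge\vec y^{\,n-K}$.
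\item If $u\le n-2K$, then $M(\vec x)\ge\vec y^{\,u+K}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), obtain $\vec x$ from $\vec e^{\,t}$ by moving agents $t+1,\dots,u$ away from $1$, and apply (F2) and (F3).

For (b), start from $\vec x$ and move agents $u+1,\dots,u+K$ from $1$ to $0$. No facility moves right. Then move agents $1,\dots,u$ to $0$. Each is excluded once it arrives, so (F3), applied to the reverse move, shows again that no facility moves right. The final instance is $\vec e^{\,u+K}$.
\end{proof}

Set $\eps=1/q$. By \eqref{eq:sw}, Theorem \ref{thm:det} follows if we refute the following hypothesis:
\begin{equation}\label{eq:hyp}
\text{whenever $K$ agents share a position, the radii sum to less than $\tfrac12-4\eps$.}
\end{equation}
Assume \eqref{eq:hyp} from now on, and define
\[
L=(2m+4)K,\qquad h=mqL+K,\qquad Q=(2h+1)mq.
\]
We have $h\le5m^2qK$ and $Q\le11m^3q^2K$, hence $h+2K+2KQ\le25m^3q^2K^2\le n$. We distinguish two cases according to the influence of the set $T=\{n-h+1,\dots,n\}$.

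\subsection{Case 1: The Agents in $T$ Are Decisive}

Suppose that all entries of $M(\vec e^{\,n-h})$ exceed $\frac12$ and all entries of $M(\vec1-\vec e^{\,n-h})$ are below $\frac12$. Consider instances in $\{0,1\}^n$. By (F2) and (F3), all facilities are to the right of $\frac12$ whenever $T$ is at $1$, and all are to the left of $\frac12$ whenever $T$ is at $0$.

Fix the $2K$ agents of largest index outside $T$, half at $0$ and half at $1$. Among the remaining agents outside $T$, choose disjoint sets $P_1,\dots,P_Q$ of size $2K$, and fix any leftover agents at $0$. Move the agents of $T$, one after another, from $1$ to $\frac12$ and then to $0$. This gives configurations $v=0,\dots,2h$ of $T$, with an agent at $\frac12$ exactly when $v$ is odd. Let $\vec x^{\,l,v}$ be the instance with $T$ in configuration $v$, the sets $P_1,\dots,P_l$ at $0$, and the sets $P_{l+1},\dots,P_Q$ at $1$.

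By (F3), $M(\vec x^{\,l,v})$ is nonincreasing in $l$. Since $\sum_v\sum_jM_j(\vec x^{\,l,v})$ lies in $[0,(2h+1)m]$, there is an $l\in[Q]$ with
\[
0\le M_j(\vec x^{\,l-1,v})-M_j(\vec x^{\,l,v})\le\eps\qquad\text{for all $j$ and $v$.}
\]
Obtain $\vec z^{\,v}$ from $\vec x^{\,l,v}$ by moving half of $P_l$ to $\frac12-\eps$ and half to $\frac12+\eps$. The two parts of (F3) give
\[
M(\vec x^{\,l,v})\le M(\vec z^{\,v})\le M(\vec x^{\,l-1,v}).
\]
By \eqref{eq:radius} and \eqref{eq:hyp}, every entry of $M(\vec x^{\,l,v})$ is more than $2\eps$ away from $\frac12$. The corresponding entry of $M(\vec z^{\,v})$ is therefore on the same side of $\frac12$ and more than $\eps$ away from it.

For odd $v$, the agent at $\frac12$ is thus excluded in $\vec z^{\,v}$, and there is a witness against it at every facility. By Lemma \ref{lem:basic}(b), each facility is on the same side of $\frac12$ in $\vec z^{\,v-1}$, $\vec z^{\,v}$, and $\vec z^{\,v+1}$. However, all facilities are on the right for $v=0$ and on the left for $v=2h$. This is a contradiction.

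\subsection{Case 2: The Agents in $T$ Are Not Decisive}

Suppose that Case 1 does not apply. The reflected mechanism $\vec x\mapsto\vec1-M(\vec1-\vec x)$ is absolutely truthful and satisfies \eqref{eq:hyp}. We may therefore assume that some entry of $\vec y^{\,n-h}$ is at most $\frac12$.

\subsubsection{Isolating the active facilities}

The range $[n-h,n-K]$ consists of $mq$ intervals of length $L$. By Lemma \ref{lem:mono}(a), there is a $t$ with $n-h\le t\le n-K-L$ such that
\begin{equation}\label{eq:stable}
y_j^{t+L}\ge y_j^t-\eps\qquad\text{for all }j.
\end{equation}
Call facility $j$ \emph{active} if $y_j^t\le\frac12$, and \emph{inactive} otherwise. These labels remain fixed. There is an active facility because $\vec y^{\,t}\le\vec y^{\,n-h}$. Define
\[
r(\vec x)=\max_{j\text{ active}}M_j(\vec x),\qquad\alpha=r(\vec e^{\,t}),\qquad\beta=\min_{j\text{ inactive}}y_j^t,
\]
with $\beta=1$ if all facilities are active. Applied to $\vec e^{\,t}$, hypothesis \eqref{eq:hyp} gives $\alpha+1-\beta<\frac12-4\eps$. Set $\theta=2\beta-1-3\eps$ and $\gamma=\beta-\eps$. Then
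\begin{equation}\label{eq:order}
0\le\alpha<\frac\theta2<\theta<\frac{1+\theta}2<\gamma<1.
\end{equation}

Let $R_0=\{1,\dots,t\}$. Divide the next $L-K$ agents, in increasing order of index, into sets $R_1,\dots,R_m,P$ of size $2K$ and a set $G$ of size $K$. Write $R=R_0\cup\dots\cup R_m$. An instance is \emph{admissible} if $G$ is at $\theta$ and all agents of index above those of $G$ are at $1$. By Lemma \ref{lem:mono}(b) and \eqref{eq:stable},
\begin{equation}\label{eq:inactive}
\text{in an admissible instance, every inactive facility lies in $[\gamma,1]$.}
\end{equation}
Moreover, by (F2), any agent of $R\cup P$ located at $\theta$ in such an instance is excluded.

An admissible instance is \emph{regular} if $P$ is at $\theta$, all of $R$ lies in $[0,\theta]$, and at most one agent of $R_0$ lies in $(0,\theta)$. The next lemma transfers \eqref{eq:hyp} from $[0,1]$ to $[0,\theta]$.

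\begin{lemma}\label{lem:budget}
In a regular instance, the radii of the facilities in $[0,\theta)$ sum to less than $\frac\theta2-2\eps$.
\end{lemma}

\begin{proof}
We have $\frac12-4\eps-(1-\beta)<\frac\theta2-2\eps$. By \eqref{eq:hyp} and \eqref{eq:inactive}, it suffices to show that the radii of the inactive facilities sum to at least $1-\beta$. This is trivial if there are none. Otherwise, let $j$ be an inactive facility with $y_j^t=\beta$.

If an agent of $R_0$ lies in $(0,\theta)$, move $P$ to its position. Then move to $0$ every agent of $R_0$ that is not already there. Each moving agent is excluded before its move and starts in $[0,\theta]$, while facility $j$ remains in $[\gamma,1]$. By Lemma \ref{lem:basic}(a), facility $j$ never moves left. By Lemma \ref{lem:mono}(a), its final position is at most $\beta$. Its original position was therefore in $[\gamma,\beta]$. Since the original instance has no agent in $(\theta,1)$, \eqref{eq:radius} and \eqref{eq:order} show that its radius is at least $1-\beta$.
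\end{proof}

\subsubsection{The rightmost active facility}

The next two lemmas bound $r$ from above and from below when agents leave $\theta$.

\begin{lemma}\label{lem:upper}
Let $\vec x$ be admissible, and suppose that some agent $i$ satisfies $x_i<\theta$ and $r(\vec x)<\frac{x_i+\theta}2$. If agents of $R\cup P$ are moved from $\theta$ to arbitrary points, then $r$ does not increase.
\end{lemma}

\begin{proof}
The first moving agent is excluded, and $i$ is a witness against it at every active facility. By Lemma \ref{lem:basic}(b), no active facility moves right. The assumptions thus remain valid for the next move.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\vec x$ be admissible with $P$ at $\theta$, and let $i\in R$ be at $\theta$. Then
\[
r(w,\vec x_{-i})\ge\min\{w,r(\vec x)\}\qquad\text{for every }w\in[0,\theta].
\]
\end{lemma}

\begin{proof}
Suppose that $a:=r(w,\vec x_{-i})<\min\{w,r(\vec x)\}$. Then $a<w<\theta$. In this proof we consider only instances that agree with $\vec x$ outside $P\cup\{i\}$. All of them are admissible. By Lemma \ref{lem:upper},
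\begin{equation}\label{eq:option}
\text{if $i$ is at $w$, then $r\le a$, wherever the agents of $P$ are.}
\end{equation}

Let $J$ be the set of positions taken by active facilities in these instances. Take $p\in J$ and an instance in which an active facility is at $p$, and move $i$ to $w$. Because of $G$ and \eqref{eq:inactive}, all inactive facilities are now closed to $i$. Since $i$ could report its former position, Lemma \ref{lem:basic}(a) and \eqref{eq:option} give $|w-p|\ge w-a$. Hence $J$ does not meet $(a,2w-a)$.

Next, $r(\vec x)<\gamma$. Otherwise, by \eqref{eq:order}, an agent at $1$ would be a witness against the excluded agent $i$ at the rightmost active facility. Moving $i$ to $w$ would take that facility to the other side of $\theta$, contrary to Lemma \ref{lem:basic}(b).

As $r(\vec x)\in J$ and $r(\vec x)>a$, the number $b=\inf(J\cap(a,1])$ satisfies $a<b<\gamma$. Choose $\delta>0$ with $a<b-3\delta$ and $b+\delta<\gamma$, and start from an instance with a facility in $[b,b+\delta)$. Move one agent of $P$ to $b$. By (F1), some facility is still less than $\delta$ away from $b$. Now move $i$ and the other agents of $P$ to $b-\delta$. By (F1) again, some facility $j$ ends up less than $2\delta$ away from $b-\delta$. It lies in $(a,\gamma)$, so it is active, and hence its position is at least $b$.

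In the resulting instance, $i$ is excluded by (F2), and the agent at $b$ is a witness against it at $j$. By \eqref{eq:option}, moving $i$ to $w$ takes facility $j$ to a position at most $a<b-\delta$. This contradicts Lemma \ref{lem:basic}(b).
\end{proof}

\subsubsection{Running out of facilities}

Set $\eta=\eps/(3m)$. For $s=0,\dots,m$ we successively construct a regular instance $\vec x$ and a point $c\in[0,\theta)$ such that no agent lies in $(c,\theta)$ and $R_s,\dots,R_m$ are at $\theta$. With $\lambda=\frac{c+\theta}2$, they will have the following properties.
\begin{enumerate}[label=(\Alph*)]
\item In every instance obtained from $\vec x$ by moving agents of $R_s\cup\dots\cup R_m$ to points of $[c,\theta]$, there are $s$ facilities in $[0,c)$ whose radii sum to at least $\frac c2-3s\eta$.
\item We have $r(\vec x)>\lambda$.
\item Moving all of $R_s$ to $c$ gives $r\le\lambda$.
\end{enumerate}
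For $s=m$, property (A) puts all facilities in $[0,c)$, which contradicts (B). The construction therefore completes the proof.

For $s=0$, take $c=0$ and the regular instance with all of $R$ at $\theta$. Property (A) is trivial. A facility in $[0,\frac\theta2]$ would have radius at least $\frac\theta2$, so (B) follows from Lemma \ref{lem:budget}. Property (C) follows from Lemma \ref{lem:mono}(a) and $\alpha<\frac\theta2$.

Now suppose that $\vec x$ and $c$ have been constructed for some $s<m$.

\medskip\noindent\textbf{The new instance.}
Move the agents of $R_s$ to $c$, and stop just before the first move that gives $r\le\lambda$. Such a move exists by (B) and (C). Let $i$ be the agent that would make it. For $z\in[c,\theta]$, let $\vec x[z]$ be the current instance with $i$ placed at $z$, and put $\phi(z)=r(\vec x[z])$. These instances are regular, and $\phi(c)\le\lambda<\phi(\theta)$. Lemma \ref{lem:lower} gives
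\begin{equation}\label{eq:phi}
\phi(z)\ge\min\{z,\lambda\}\ge c.
\end{equation}

No value $\phi(z)$ lies in $[\lambda-\eps,\lambda]$. Otherwise, by \eqref{eq:radius}, the facility at $\phi(z)$ would have radius at least $\frac{\theta-c}2-\eps$. Together with the $s$ facilities of (A), this would give a total radius of at least $\frac\theta2-2\eps$, contrary to Lemma \ref{lem:budget}. Hence
\[
\rho:=\sup\{\phi(z):z\in[c,\theta],\ \phi(z)\le\lambda\}\quad\text{satisfies}\quad c\le\rho\le\lambda-\eps.
\]
Choose $w\in[c,\theta)$ with $a:=\phi(w)\in(\rho-\eta,\rho]$, and define
\[
z^*=\rho+\eta,\qquad\vec x\,'=\vec x[z^*],\qquad c'=2\rho-c+4\eta,\qquad\lambda'=\frac{c'+\theta}2.
\]
We have $c<z^*<c'\le\theta-2\eps+4\eta<\theta$, so no agent of $\vec x\,'$ lies in $(c',\theta)$. We verify (A)--(C) for $\vec x\,'$, $c'$, and $s+1$.

\medskip\noindent\textbf{Property (A).}
Let $\vec x\,''$ be obtained from $\vec x\,'$ by moving agents of $R_{s+1}\cup\dots\cup R_m$ to points of $[c',\theta]$. Perform the same moves starting from $\vec x[w]$, where $r=a$. Since $a<\lambda\le\frac{w+\theta}2$, Lemma \ref{lem:upper} shows that $r$ does not increase. Since all destinations exceed $a$, Lemma \ref{lem:lower} shows that it does not decrease. Thus a facility remains at $a$.

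Moving $i$ from $w$ to $z^*$ now produces $\vec x\,''$. By (F1), this instance has a facility at some point $p\in[a,2z^*-a]$. In particular,
\[
p\ge c,\qquad\rho-\eta<p<\rho+3\eta\le\min\{\lambda,c'\}.
\]
The only agent in $(c,c')$ is $i$, so the radius of this facility is at least
\[
\min\{p-c,\,c'-p\}\ge\rho-c-\eta=\frac{c'-c}2-3\eta.
\]
Property (A) for $s$ also applies to $\vec x\,''$ and supplies $s$ further facilities in $[0,c)$. Adding the radii proves (A) for $s+1$. Note that all $s+1$ facilities lie to the left of $\lambda$.

\medskip\noindent\textbf{Property (B).}
By \eqref{eq:phi}, $\phi(z^*)\ge z^*>\rho$. The definition of $\rho$ then forces $r(\vec x\,')=\phi(z^*)>\lambda$. Suppose that $r(\vec x\,')\le\lambda'$. As $i$ is the only agent in $(c,\theta)$, the facility at $r(\vec x\,')$ has radius at least $\theta-\lambda'=\frac{\theta-c'}2$. It differs from the $s+1$ facilities just found. The total radius in $[0,\theta)$ is then at least $\frac\theta2-3(s+1)\eta\ge\frac\theta2-\eps$, contrary to Lemma \ref{lem:budget}.

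\medskip\noindent\textbf{Property (C).}
Let $i_0\in R_0$ be the agent called $i$ in the step from $0$ to $1$, and let $\vec x^{\,\circ}$ be the instance $\vec x[0]$ of that step. In $\vec x^{\,\circ}$, agent $i_0$ is at $0$ and $r<\frac\theta2$. In $\vec x\,'$, agent $i_0$ lies to the left of $c'$.

Starting from $\vec x\,'$, move all of $R_{s+1}$ to $c'$, and suppose that an active facility $j$ is now to the right of $\lambda'$. Move the $K$ agents of smallest index in $R_{s+1}$ to the position of $i_0$, and then move $i_0$ to $0$. By (F2), each of these agents is excluded before its move. Each starts in $[0,c']$, so the agents of $G$ are witnesses against it at $j$ as long as $j$ is to the right of $\lambda'$. By Lemma \ref{lem:basic}(b), facility $j$ never moves left, and the final instance has $r>\lambda'>\frac\theta2$.

On the other hand, this instance can be obtained from $\vec x^{\,\circ}$ by moving agents of $R$ away from $\theta$. Lemma \ref{lem:upper}, applied with $i_0$, gives $r<\frac\theta2$. This contradiction proves (C).

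\medskip
The construction is complete. Hypothesis \eqref{eq:hyp} fails in both cases, and Theorem \ref{thm:det} follows. \qed

\section{Improved Mechanisms}

We first describe the SW of an equilibrium. Fix an instance, a placement, an NE, and $\tau\in(0,1)$. An agent is \emph{$\tau$-satisfied} if it is accommodated at distance at most $\tau$. A facility is \emph{$\tau$-short} if it accommodates fewer than $k$ such agents. If $S(\tau)$ is the number of $\tau$-satisfied agents, then
\begin{equation}\label{eq:layer}
SW=\int_0^1S(\tau)\,d\tau.
\end{equation}
We use the equilibrium condition in the following form.
\begin{enumerate}[label=(E)]
\item Let $|x_i-y_j|\le\tau$. If facility $j$ is $\tau$-short, or accommodates an agent strictly farther from $y_j$ than $i$, then $i$ is accommodated at distance at most $|x_i-y_j|$.
\end{enumerate}
Indeed, in either case fewer than $k$ of the agents selecting $j$ beat $i$. Agent $i$ can therefore secure the positive utility $1-|x_i-y_j|$.

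\subsection{Case $n\ge(2k-1)m$}

Percentile mechanisms whose ranks are at least $2k-1$ apart are ES \cite[Theorem 8]{ACZ}. We include a proof that also gives the formula for their SW.

\begin{lemma}\label{lem:es}
If a percentile mechanism satisfies $i_{j+1}-i_j\ge2k-1$ for all $j<m$, then every NE has $SW=K-\sum_jD_{\vec x}(y_j)$.
\end{lemma}

\begin{proof}
We claim that a $\tau$-short facility $j$ accommodates every agent within distance $\tau$ of $y_j$. Otherwise, by (E), some such agent $i$ is accommodated by a facility $l\ne j$, at distance at most $\tau$. By symmetry assume $y_l\ge y_j$, and choose the pair $(i,l)$ with $y_l$ as large as possible.

Every agent $i'$ in $[y_j,y_l]$ is then $\tau$-satisfied and accommodated in $[y_j,y_l]$. If $x_{i'}\le y_j+\tau$, this follows from (E) at $j$ and the choice of $l$. Otherwise $x_i\le y_j+\tau<x_{i'}\le y_l$, and it follows from (E) at $l$. If $[y_j,y_l]$ contains $\nu\ge2$ facilities, it contains at least $(\nu-1)(2k-1)+1\ge\nu k$ agents. None of these facilities can then be $\tau$-short, which is a contradiction.

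Hence each facility $j$ accommodates exactly $\min\{k,|\{i:|x_i-y_j|\le\tau\}|\}$ agents that are $\tau$-satisfied. The integral of this number over $\tau$ is $k-D_{\vec x}(y_j)$.
\end{proof}

\begin{remark}\label{rem:upper}
For the ranks $i_j=(j-1)(2k-1)+k$, the $k$ consecutive agents starting at rank $i_j$ in either direction give
\[
D_{\vec x}(y_j)\le\frac{k-1}2\big(x_{(i_j+k-1)}-x_{(i_j-k+1)}\big).
\]
These bounds sum to at most $\frac{k-1}2$. This recovers the guarantee $\mathcal R_{m,k}$ of \cite{ACZ}.
\end{remark}

A fixed choice of ranks performs badly when large gaps between agents lie next to the chosen ranks. A random shift makes this unlikely.

\begin{mechanism}[\texttt{Random-Shift}]
Let $g=\floor{n/m}$ and $N=g-k+1$. Draw $u$ uniformly from $\{0,\dots,N-1\}$ and run the percentile mechanism with ranks $i_j=(j-1)g+u+\ceil{k/2}$.
\end{mechanism}

In what follows, $\kappa=\floor{k^2/4}$.

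\begin{theorem}\label{thm:rand}
Let $m,k\ge2$ and $n\ge(2k-1)m$. Every realization of \texttt{Random-Shift} is absolutely truthful and ES, and its ratio as a lottery is at most
\[
1+\frac{\kappa}{mk(\floor{n/m}-k+1)-\kappa}\le1+\frac1{4m-1}.
\]
If $n\ge2km$, the ratio is strictly smaller than $\mathcal R_{m,k}$.
\end{theorem}

\begin{proof}
Consecutive ranks differ by $g\ge2k-1$, so Lemma \ref{lem:es} applies to every realization. Put $a=(j-1)g+u$. Facility $j$ is at a median of the agents of ranks $a+1,\dots,a+k$. Summing their distances to it gives
\[
D_{\vec x}(y_j)\le\sum_{l=1}^{k-1}\min\{l,k-l\}\,\big(x_{(a+l+1)}-x_{(a+l)}\big).
\]
Different pairs $(j,u)$ give different values of $a$. For fixed $l$, the gaps on the right therefore sum to at most $1$ over all pairs. Since $\sum_{l=1}^{k-1}\min\{l,k-l\}=\kappa$, the expected SW is at least $K-\kappa/N$. Together with $SW_{opt}\le K$, this proves the first bound.

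The second bound follows from $N\ge k$, which gives $\kappa/N\le k/4$. If $n\ge2km$, then $N\ge k+1$ and $\kappa/N\le\frac{k^2}{4(k+1)}<\frac{k-1}2$, which proves the last claim.
\end{proof}

The coefficient of $1/n$ in Theorem \ref{thm:rand} cannot be improved.

\begin{theorem}\label{thm:randlb}
Let $m,k\ge2$ and suppose that $B=\floor{n/(3mk)}>m$. Every lottery over absolutely truthful mechanisms has ratio at least
\[
1+\Big(1-\frac mB\Big)\frac{\kappa}{k(n-1)}.
\]
Consequently, for fixed $m$ and $k$, both the best ratio of such a lottery and the ratio of \texttt{Random-Shift} equal $1+\frac{\kappa}{kn}+O(n^{-2})$.
\end{theorem}

\begin{proof}
Let $x_i=\frac{i-1}{n-1}$. Choose $B$ disjoint groups of $3K$ consecutive agents, and let $I_b$ be the closed interval spanned by group $b$. Obtain $\vec x^{\,b}$ from $\vec x$ by moving the middle $K$ agents of group $b$ to the position of one of them. Then $SW_{opt}(\vec x^{\,b})=K$.

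Fix a deterministic absolutely truthful $M$. For at least $B-m$ values of $b$, the interval $I_b$ contains no entry of $M(\vec x)$. Take such a $b$. As long as all facilities lie outside $I_b$, the first and last $K$ agents of the group exclude each middle agent and provide witnesses against it at all facilities. By Lemma \ref{lem:basic}(b), the facilities remain outside $I_b$ throughout the passage from $\vec x$ to $\vec x^{\,b}$.

In $\vec x^{\,b}$, the $k$ agents nearest to any facility are thus agents that were not moved, and they occupy distinct multiples of $\frac1{n-1}$. Pair the $l$-th leftmost of them with the $l$-th rightmost. The triangle inequality gives
\[
D_{\vec x^{\,b}}\big(M_j(\vec x^{\,b})\big)\ge\sum_{l=1}^{\floor{k/2}}\frac{k+1-2l}{n-1}=\frac\kappa{n-1}\qquad\text{for all }j.
\]
By \eqref{eq:sw}, the average SW of $M$ over all $b\in[B]$ is at most $K-(1-\frac mB)\frac{m\kappa}{n-1}$. Taking expectations over the lottery, we find one instance $\vec x^{\,b}$ whose expected SW obeys the same bound. This proves the lower bound, and Theorem \ref{thm:rand} supplies the matching upper bound.
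\end{proof}

\subsection{Case $n<(2k-1)m$}

With fewer agents we space the ranks only $k$ apart. Neighbouring facilities may then compete for the same agents, and different NE may have different SW. Nevertheless, every NE is within a harmonic factor of the additive guarantee $\frac{k-1}2$ of Remark \ref{rem:upper}. The result holds for all $n>mk$. Let $H_{2m}=\sum_{l=1}^{2m}\frac1l$.

\begin{theorem}\label{thm:all}
Let $m,k\ge2$ and $n>mk$, and let $M$ be the percentile mechanism with ranks $i_j=(j-1)k+\floor{k/2}+1$. On every instance, every pure NE has $SW\ge mk-\frac{k-1}2H_{2m}$. In particular,
\[
ar(M)\le1+\frac{H_{2m}}{2m-H_{2m}}=1+O\Big(\frac{\log m}m\Big).
\]
\end{theorem}

\begin{proof}
Fix an NE and $\tau\in(0,1)$. The \emph{deficit} of a facility is $k$ minus the number of $\tau$-satisfied agents it accommodates, so the deficits sum to $K-S(\tau)$.

Consider the union of the intervals $[y_j-\tau,y_j+\tau]$ over the $\tau$-short facilities. Each connected component has the form $[p-\tau,p'+\tau]$, where $p\le p'$ are positions of $\tau$-short facilities. Call an endpoint of the component \emph{inner} if it lies in $(0,1)$. Let $I$ be the interval $[p,p']$, extended to $0$ if the left endpoint is not inner, and to $1$ if the right endpoint is not inner.

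By (E), every agent in $I$ is $\tau$-satisfied. Its facility also lies in $I$. To see this, suppose that the left end of $I$ is $p$. An agent of $I$ within distance $\tau$ of $p$ is accommodated weakly to the right of $p$ by (E). The same holds for any other agent of $I$ because it is $\tau$-satisfied. The right end is symmetric, and there is nothing to check at $0$ or $1$.

If $I$ contains $\nu$ facilities, the ranks from the first of them to the last account for $(\nu-1)k+1$ agents in $I$. An extension to $0$ adds the $\floor{k/2}$ agents of rank below $i_1$. An extension to $1$ adds the $n-i_m\ge\ceil{k/2}$ agents of rank above $i_m$. Both numbers are at least $\frac{k-1}2$. The total deficit in $I$ is therefore at most $\frac{k-1}2$ times the number of inner endpoints of the component.

An inner endpoint determines an interval $[p-\tau,p]$ or $[p',p'+\tau]$ contained in $[0,1]$. Over all components, these intervals have disjoint interiors. There are at most $m$ components, so
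\[
K-S(\tau)\le\frac{k-1}2\min\{2m,\floor{1/\tau}\}.
\]
The integral of $\min\{2m,\floor{1/\tau}\}$ over $(0,1)$ is $H_{2m}$, and \eqref{eq:layer} completes the proof.
\end{proof}

\section{Conclusion and Future Works}

For $m\ge2$ facilities of equal capacity $k\ge2$ in $[0,1]$, we determined the cost of absolute truthfulness as the number of agents grows. The best deterministic ratio tends to the value $\mathcal R_{m,k}$ attained in \cite{ACZ}, while the best ratio of a lottery over absolutely truthful mechanisms is $1+\floor{k^2/4}/(kn)+O(n^{-2})$. We also showed that, at the worst pure NE, a ratio tending to $1$ with $m$ is possible for every $n>mk$.

Several questions remain open. Theorem \ref{thm:det} needs many more than $2km$ agents and does not decide whether $\mathcal R_{m,k}$ is exactly optimal for a given finite $n$. We do not know whether the logarithm in Theorem \ref{thm:all} is necessary, or whether an ES mechanism can achieve a similar guarantee. It would also be interesting to obtain tight bounds for unequal capacities and in higher dimensions.

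\end{document}
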